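# Stable Spare Parts Pooling with Transport Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Schlicher, Slikker and van Jaarsveld proved that an optimally rationed spare parts pool has a stable cost allocation if parts move between stock points for free. We add transport costs to their model. If stock is kept at no more than two sites, the core is non-empty for any number of participants and any transport costs. A core allocation can then be computed in time polynomial in the input size and the total storage capacity. On every set of three or more sites with positive transport costs between them, some pool has an empty core. For any number of sites, if each stock point can hold at least three parts, a subsidy of $1/e$ times the costs of rejecting all demand restores stability. This constant cannot be lowered.

## 1 Introduction

Departments of Defence (DoDs) that operate the same weapon system can save money by sharing spare parts. Participation is voluntary, so the costs of a pool must be divided in such a way that no group of DoDs prefers a pool of its own. The divisions with this property form the *core* of a cooperative game.

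Schlicher, Slikker and van Jaarsveld (2018) proved that the core is non-empty under *threshold pooling*, in which demand is accepted or rejected optimally. They assume that the stock points are close enough for transport to be neglected. They leave open whether the result holds when stock points lie far apart, for instance on different continents. For that case they also propose to study subsidies from a third party.

In this paper we address both questions. We keep their model and charge an arbitrary non-negative cost for serving a DoD from a given stock point. There are three results.

1. **Two regions.** Suppose that the stock points form at most two regions, where stock points in one region have the same transport costs. Then the core is non-empty, and a core allocation can be computed in time polynomial in the input size and the total storage capacity (Theorem 1). The theorem of Schlicher et al. (2018) is the existence statement for one region and zero transport costs.
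2. **Three sites.** A set of sites with positive transport costs between them guarantees a non-empty core if and only if it has at most two sites (Theorem 2).
3. **Subsidies.** On any network, a subsidy of $e^{-1/2}$ times the costs of rejecting all demand makes the pool stable. If each stock point can hold at least three parts, the factor improves to $1/e$, which is best possible (Theorem 3).

The earlier proof verifies the balancedness conditions of Bondareva and Shapley, by a technique of Schlicher, Slikker, van Jaarsveld and van Houtum (2020). It does not produce an allocation. We instead construct a finite Markov chain of shadow prices and charge each DoD at these prices. To our knowledge, the resulting algorithm is new even without transport costs. For the subsidy bound, we turn the solution of a linear program into a policy under which the stock levels are independent in steady state.

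Our work belongs to the literature on spare parts pooling games. Wong et al. (2007) study allocation rules under lateral transshipments numerically. Karsten et al. (2012) give conditions for a non-empty core under full pooling. For a single period and a divisible good, transshipment games have a non-empty core for any number of locations (Slikker et al., 2005; see also Anupindi et al., 2001). Theorem 2 shows that dynamic pools of indivisible parts behave differently.

Several of our tools come from other work. Allocation by dual prices is due to Owen (1975), and was carried over to stochastic and dynamic linear programs by Chen and Zhang (2009) and Toriello and Uhan (2017). The convexity notion of Section 4 is multimodularity (Hajek, 1985). Structural properties of this kind are familiar from two-location inventory control (Zhao et al., 2008; van Wijk et al., 2019). Linear programs and factors $1-1/e$ appear in stationary matching (Aouad and Saritaç, 2022; Kessel et al., 2022). Prescribing a stationary distribution through detailed balance is classical (Kelly, 1979), and Aminian et al. (2026) design allocation policies from prescribed stationary distributions. Our lower bound on the subsidy adapts a standard covering construction from facility location (Guha and Khuller, 1999; see Goemans and Skutella, 2004, for the associated games).

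Section 2 contains preliminaries and Section 3 the model. Sections 4, 5 and 6 establish the three theorems, and Section 7 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

We write $x(S)=\sum_{i\in S}x_i$ and $b^+=\max\{b,0\}$. The $a$-th unit vector is $\delta_a$.

### 2.1 Markov decision processes

Consider a continuous-time Markov decision process (MDP) with finitely many states and actions. A stationary policy, possibly randomized, defines a Markov chain and a cost rate $k(z)$ for each state $z$. Let $g$ be the minimum of $\mathbb E_\pi[k]$ over all such policies and their stationary distributions $\pi$. We use the following facts (Puterman, 1994, Chapters 8, 9 and 11).

- The minimum is attained by a deterministic policy and can be found by linear programming.
- Suppose that the MDP is *communicating*, so that each state can be reached from each other state under some policy. Then $g$ equals the minimal long-run average costs from every initial state. Moreover, the $t$-period value function $V_t$ of the MDP uniformized at rate $\gamma$ satisfies $\gamma V_t/t\to g$.

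If a finite chain has generator $\mathcal A$ and stationary distribution $\pi$, then for every function $\Phi$,
$$\mathbb E_\pi[\mathcal A\Phi]=0. \tag{1}$$

### 2.2 Cooperative game theory

A *game* $(N,c)$ assigns costs $c(S)$ to each coalition $S\subseteq N$, with $c(\emptyset)=0$. A vector $x\in\mathbb R^N$ is *stable* if $x(S)\le c(S)$ for all $S\subseteq N$. The *core* consists of the stable vectors with $x(N)=c(N)$. The *minimal subsidy* is
$$\sigma=c(N)-\max\{x(N): x\text{ is stable}\}.$$
The core is non-empty if and only if $\sigma=0$. More generally, for $\varepsilon\ge0$, the weak $\varepsilon$-core of Shapley and Shubik (1966) is non-empty if and only if $\sigma\le|N|\varepsilon$.

## 3 Pooling situations with transport costs and the associated game

### 3.1 Pooling situations

A *situation* is a tuple $\theta=(N,\lambda,C,h,\mu,d,t)$, where $N$ is a finite set of DoDs. DoD $i$ has

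- Poisson demand with rate $\lambda_i>0$;
- storage capacity $C_i\in\mathbb N_0$ and holding costs $h_i\ge0$ per part per time unit;
- repair rate $\mu_i\ge0$;
- downtime costs $d_i\ge0$ per rejected demand.

The set of *stock points* is $J=\{j\in N:C_j>0\}$. Serving a demand of DoD $i$ from stock point $j$ costs $t_{ji}\ge0$, which may include downtime during transport. The manufacturer delivers repaired parts to any stock point of the pool at no cost. A part leaves a stock point only to serve a demand.

**Definition 1.** A situation *has at most $m$ regions* if $J$ can be partitioned into at most $m$ classes, called regions, such that $t_{ji}=t_{j'i}$ for all $i\in N$ whenever $j$ and $j'$ are in the same class.

**Definition 2.** A *geography* is a finite set $M$ of sites with costs $\tau(a,a)=0$ and $\tau(a,b)>0$ for $a\ne b$. A situation *lies on* the geography if the DoDs can be assigned to sites such that $t_{ji}=\tau(\text{site of }j,\text{ site of }i)$ for all $j\in J$ and $i\in N$.

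A situation on a geography with $m$ sites has at most $m$ regions.

### 3.2 The game and its MDP formulation

The state of coalition $S$ is its stock vector $z\in\prod_{j\in S}\{0,\dots,C_j\}$. Holding costs accrue at rate $\sum_{j\in S}h_jz_j$. Each $i\in S$ generates two types of events.

- A *demand* $i^-$ occurs at rate $\lambda_i$. It is rejected at cost $d_i$, or served at cost $t_{ji}$ from some $j\in S$ with $z_j\ge1$.
- A *repair completion* $i^+$ occurs at rate $\mu_i$. It is declined, or the part is added to some $j\in S$ with $z_j<C_j$.

As in Schlicher et al. (2018), the option to decline completions represents the choice of how many parts to stock.

Let $c^\theta(S)$ be the value $g$ of this MDP. If $\mu(S)>0$, the MDP is communicating, so $c^\theta(S)$ equals the minimal long-run average costs. If $\mu(S)=0$, both quantities equal $\sum_{i\in S}\lambda_id_i$. We write $\sigma(\theta)$ for the minimal subsidy of $(N,c^\theta)$. For $t=0$, this game is the threshold pooling game.

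**Example 1** (Schlicher et al., 2018). Let $N=\{1,2\}$, $\lambda=(1,5)$, $C=\mu=(1,1)$, $d=(4,1)$, $h=0$ and $t=0$. Then $c^\theta(\{1\})=2$, $c^\theta(\{2\})=25/6$ and $c^\theta(N)=57/11$. The joint pool reserves its last part for DoD 1. $\triangle$

## 4 Core non-emptiness for two regions

Let $\theta$ have at most two regions. If $J=\emptyset$ or $\mu(N)=0$, the game is additive and $(\lambda_id_i)_{i\in N}$ is in the core. We therefore assume that $\mu(N)>0$ and that there are $m\in\{1,2\}$ non-empty regions. The region of stock point $j$ is denoted by $a(j)$.

We first find a convex solution of the optimality equation of the grand coalition. We then derive prices from its gradients.

### 4.1 Step 1: A convex relative value function

Let $K_a$ be the total capacity of region $a$. Put $B=\prod_{a=1}^m[0,K_a]$ and $Y=B\cap\mathbb Z^m$. For a stock vector $z$, let $v(z)$ be its vector of regional totals. For $y\in B$, define
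$$H(y)=\min\Big\{\sum_{j\in J}h_jz_j:\ 0\le z_j\le C_j\text{ for all }j,\ v(z)=y\Big\}.$$
A minimizer $z(y)$ is obtained by filling the stock points of each region in a fixed order of non-decreasing holding costs.

Let $E_S=\{i^-,i^+:i\in S\}$ and $E=E_N$. Each event $\alpha\in E$ has a rate $r_\alpha$, a set of moves $U_\alpha$ and costs $\ell_\alpha$:

| $\alpha$ | $r_\alpha$ | $U_\alpha$ | $\ell_\alpha$ |
|---|---|---|---|
| $i^-$ | $\lambda_i$ | $\{0,-\delta_1,\dots,-\delta_m\}$ | $\ell_\alpha(0)=d_i$ and $\ell_\alpha(-\delta_{a(j)})=t_{ji}$ |
| $i^+$ | $\mu_i$ | $\{0,\delta_1,\dots,\delta_m\}$ | $0$ |

With holding costs $H$, these data define a communicating MDP on $Y$, which we call the *reduced MDP*. Changing $y$ by $\pm\delta_a$ changes $z(y)$ by one part at one stock point of region $a$. So the grand coalition can carry out every policy of the reduced MDP, at the same costs, on the states $z(y)$.

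**Definition 3.** For $m=1$, the *cells* are the unit intervals in $B$ with integer endpoints. For $m=2$, they are the closed triangles into which the lines $y_1\in\mathbb Z$, $y_2\in\mathbb Z$ and $y_1+y_2\in\mathbb Z$ cut $B$. The class $\mathcal F$ consists of the convex functions on $B$ that are affine on each cell.

A function in $\mathcal F$ is determined by its values on $Y$. The function $H$ is a sum of convex piecewise linear functions of single coordinates with integer breakpoints, so $H\in\mathcal F$.

Extend $\ell_\alpha$ affinely to the simplex $\Delta_\alpha=\operatorname{conv}U_\alpha$. For $f\in\mathcal F$, define
$$G_\alpha f(y)=\min\{\ell_\alpha(u)+f(y+u):\ u\in\Delta_\alpha,\ y+u\in B\}. \tag{2}$$
This operator permits fractional moves. The first lemma shows that they bring no gain in integer states.

**Lemma 1.** *If $f\in\mathcal F$, then $G_\alpha f\in\mathcal F$. For $y\in Y$, the minimum in (2) is attained at some $u\in U_\alpha$.*

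Let $\gamma=\sum_{\alpha\in E}r_\alpha$, and let $g$ be the value of the reduced MDP.

**Lemma 2.** *There is a $w\in\mathcal F$ such that*
$$g+\gamma w=H+\sum_{\alpha\in E}r_\alpha G_\alpha w\quad\text{on }B. \tag{3}$$
*For rational data, such a $w$ can be computed in time polynomial in the input size and $|Y|$.*

### 4.2 Step 2: A Markov chain of prices

Fix such a $w$. For $y\in Y$ and $\alpha\in E$, fix a minimizer $u_\alpha(y)\in U_\alpha$ of (2) with $f=w$.

The function $w$ may have a kink at an integer state, so the state alone does not determine a price. We therefore record an adjacent cell as well.

**Definition 4.** Let $\Omega$ be the set of pairs $\omega=(y,\Gamma)$ in which $\Gamma$ is a cell and $y$ is a vertex of $\Gamma$. The gradients on $\Gamma$ of $w$, $H$ and $G_\alpha w$ are denoted by $p_\omega$, $\eta_\omega$ and $q_{\omega\alpha}$, respectively. Superscripts denote their coordinates.

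A vector $\nu$ is *normal to $B$ at $y$* if $y$ maximizes $\nu\cdot y'$ over $y'\in B$.

**Lemma 3.** *Let $\omega=(y,\Gamma)\in\Omega$.*

1. *We have $\gamma p_\omega=\eta_\omega+\sum_{\alpha\in E}r_\alpha q_{\omega\alpha}$.*
2. *For each $\alpha$, the move $u_\alpha(y)$ minimizes $\ell_\alpha(u)+q_{\omega\alpha}\cdot u$ over all of $U_\alpha$.*
3. *For each $\alpha$, there are a probability distribution $P_\alpha(\omega,\cdot)$ on the pairs in $\Omega$ with first component $y+u_\alpha(y)$, and a vector $\nu_{\omega\alpha}$ normal to $B$ at $y+u_\alpha(y)$, such that*
$$q_{\omega\alpha}=\sum_{\omega'}P_\alpha(\omega,\omega')\,p_{\omega'}+\nu_{\omega\alpha}.$$
4. *The vector $z(y)$ minimizes $\sum_{j\in J}(h_j-\eta_\omega^{a(j)})z_j$ over $\prod_{j\in J}[0,C_j]$.*

The *price chain* is the Markov chain on $\Omega$ that, at each event $\alpha$, jumps from $\omega$ to $\omega'$ with probability $P_\alpha(\omega,\omega')$. Let $\rho$ be any stationary distribution of this chain.

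**Definition 5.** The *price allocation* is given by $x_i=\sum_{\omega\in\Omega}\rho(\omega)\varphi_i(\omega)$, where
$$\varphi_i(\omega)=\sum_{\alpha\in\{i^-,i^+\}}r_\alpha\min_{u\in U_\alpha}\{\ell_\alpha(u)+q_{\omega\alpha}\cdot u\}-C_i\Big[(\eta_\omega^{a(i)}-h_i)^++\sum_{\alpha\in E}r_\alpha(\nu_{\omega\alpha}^{a(i)})^+\Big].$$
The last term is omitted if $C_i=0$.

Thus a DoD pays for its demand at the current prices, and receives credit for its repair rate and its storage capacity.

**Lemma 4.** *The price allocation satisfies $x(S)\le c^\theta(S)$ for all $S\subseteq N$, and $x(N)\ge c^\theta(N)$.*

**Theorem 1.** *If $\theta$ has at most two regions, then $(N,c^\theta)$ and all its subgames have a non-empty core. For rational data, a core allocation can be computed in time polynomial in the input size and $\sum_{i\in N}C_i$.*

**Proof.** By Lemma 4, the price allocation is in the core. Every subgame comes from a situation with at most two regions, so its core is non-empty as well.

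For the running time, note that $|Y|\le(1+\sum_iC_i)^2$ and $|\Omega|\le6|Y|$. Lemma 2 provides $w$, from which we read off the minimizers and gradients. Each decomposition in Lemma 3(3) is a linear feasibility problem of constant dimension. Finding $\rho$ is a linear feasibility problem with $|\Omega|$ variables. $\square$

**Example 2.** In Example 1, we have $w(0)-w(1)=21/11$ and $w(1)-w(2)=19/22$. The price chain has states $(0,[0,1])$, $(1,[0,1])$, $(1,[1,2])$ and $(2,[1,2])$, with $\rho=(126,83,169,84)/462$. The price allocation is $x=(1403,3385)/924\approx(1.52,3.66)$. $\triangle$

If the stock points form two regions only approximately, the subsidy is bounded by the cost differences within the regions.

**Corollary 1.** *For every situation $\theta$ and every partition of $J$ into two classes $J_1$ and $J_2$,*
$$\sigma(\theta)\le\sum_{i\in N}\lambda_i\max_{a\in\{1,2\}}\ \max_{j,j'\in J_a}(t_{ji}-t_{j'i}).$$

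**Proof.** For $j\in J_a$, replace $t_{ji}$ by $\min_{j'\in J_a}t_{j'i}$. No coalition becomes more expensive, and the costs of $N$ fall by at most the stated amount. By Theorem 1, the new game has a core allocation, and this allocation is stable in the original game. $\square$

## 5 Core emptiness for three sites

Take any three sites $1,2,3$ of a geography. Let $\tau_0>0$ be the smallest transport cost between two distinct sites among them. For $0<\varepsilon<1$, put $\kappa=\tau_0\varepsilon^5$. Let $\theta_\varepsilon$ be the following situation with seven DoDs, each with $\mu_i=1$.

| DoD $i$ | site | $\lambda_i$ | $d_i$ | $\lambda_id_i/\kappa$ | $C_i$ | $h_i$ |
|---|---|---|---|---|---|---|
| $1,2,3$ | $i$ | $\varepsilon$ | $\tau_0\varepsilon^4$ | $1$ | $1$ | $2\kappa$ |
| $4,5$ | $i-3$ | $\varepsilon^3$ | $\tau_0$ | $\varepsilon^{-2}$ | $1$ | $0$ |
| $6$ | $1$ | $\varepsilon^6$ | $\tau_0\varepsilon^{-6}$ | $\varepsilon^{-5}$ | $0$ | $0$ |
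| $7$ | $1$ | $\varepsilon^{12}$ | $\tau_0\varepsilon^{-18}$ | $\varepsilon^{-11}$ | $0$ | $0$ |

Informally, DoDs 1 to 5 need local stock, while DoDs 6 and 7 each need one reserve part anywhere. The stock of DoDs 1, 2 and 3 can double as two reserve parts, and that of DoDs 4 and 5 as one. The grand coalition cannot make full use of both possibilities.

**Lemma 5.** *Write $c=c^{\theta_\varepsilon}$. As $\varepsilon\downarrow0$,*
$$c(\{1,2,3\})\le3\kappa,\qquad c(\{1,2,3,6,7\})\le(6+o(1))\kappa,$$
$$c(\{4,5,6\})+c(\{4,5,7\})=o(\kappa),\qquad c(N)\ge(5-o(1))\kappa.$$

**Theorem 2.** *All situations on a given geography have a non-empty core if and only if the geography has at most two sites.*

**Proof.** Sufficiency follows from Theorem 1. If there are at least three sites, consider $\theta_\varepsilon$. Each DoD belongs to exactly two of the four proper coalitions in Lemma 5. Hence every stable $x$ satisfies $2x(N)\le(9+o(1))\kappa$, whereas $2c(N)\ge(10-o(1))\kappa$. So the core is empty for small $\varepsilon$. $\square$

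## 6 Subsidies for any number of sites

Now let $\theta$ be arbitrary. Put $b_{ij}=(d_i-t_{ji})^+$ and
$$D(\theta)=\sum_{i\in N}\lambda_i\max_{j\in J}b_{ij},$$
with $D(\theta)=0$ if $J=\emptyset$. This quantity is at most $\sum_i\lambda_id_i$, the costs of rejecting all demand. As before, we may assume that $J\neq\emptyset$ and $\mu(N)>0$, since otherwise $\sigma(\theta)=0$.

### 6.1 Step 1: A stable vector from a linear program

Let $\mathbf 1_S$ be the indicator function of $S$. Define $L(S)$ as the minimum of
$$\sum_{i\in S}\lambda_id_i-\sum_{i\in N}\sum_{j\in J}\lambda_ib_{ij}s_{ij}+\sum_{j\in J}h_jo_j$$
subject to
$$\sum_{j\in J}s_{ij}\le\mathbf 1_S(i),\qquad 0\le s_{ij}\le o_j\le\mathbf 1_S(j),\qquad\sum_{i\in N}\sum_{j\in J}\lambda_is_{ij}\le\mu(S). \tag{4}$$
Here $s_{ij}$ represents the share of the demand of $i$ served from $j$, and $o_j$ the probability that $j$ has stock.

**Lemma 6.** *There is a stable vector $x$ with $x(N)=L(N)$. For rational data, it can be computed in polynomial time.*

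### 6.2 Step 2: A policy with independent stock levels

We first design a stock distribution $\pi$ and service probabilities $a_i(k)$ for a single stock point. They must respect both the mean stock and the repair rate that the linear program assigns to it.

**Lemma 7.** *Let $0\le s_i\le o\le1$ for all $i\in N$, and put $R=\sum_i\lambda_is_i$. There are a distribution $\pi$ on $\{0,1,2,3\}$ with mean at most $o$, and numbers $a_i(k)\in[0,1]$ with $a_i(0)=0$, such that*
$$\pi(k)\sum_{i\in N}\lambda_ia_i(k)\le R\,\pi(k-1)\quad\text{for }k\ge1, \tag{5}$$
$$\sum_k\pi(k)a_i(k)=1-e^{-s_i}\quad\text{for }i\in N. \tag{6}$$
*The same holds with $\pi$ supported on $\{0,1\}$ if the right-hand side of (6) is replaced by $s_i/(1+o)$.*

These designs can be combined into one policy whose stationary distribution is their product.

**Lemma 8.** *We have $c^\theta(N)\le L(N)+e^{-1/2}D(\theta)$. If $C_j\ge3$ for all $j\in J$, then $c^\theta(N)\le L(N)+D(\theta)/e$.*

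The last lemma gives a matching lower bound.

**Lemma 9.** *For every integer $\bar C\ge1$, there is a sequence of situations on metric geographies with $C_j=\bar C$ for all $j\in J$, $D(\theta)=2$ and $\sigma(\theta)\ge2/e-o(1)$. With general transport costs, one can also arrange that $\sum_i\lambda_id_i=2$.*

**Theorem 3.** *Every situation satisfies $\sigma(\theta)\le e^{-1/2}D(\theta)$. If every stock point has capacity at least three, then*
$$\sigma(\theta)\le\frac1eD(\theta)\le\frac1e\sum_{i\in N}\lambda_id_i.$$
*The constant $1/e$ cannot be lowered in either of these two bounds on $\sigma(\theta)$. For the first bound, this holds even on metric geographies. For rational data, a stable vector $x$ for which $c^\theta(N)-x(N)$ meets the applicable upper bound can be computed in polynomial time.*

**Proof.** The vector of Lemma 6 gives $\sigma(\theta)\le c^\theta(N)-x(N)=c^\theta(N)-L(N)$. The upper bounds now follow from Lemma 8, and the optimality of $1/e$ from Lemma 9. $\square$

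## 7 Concluding remarks

An optimally controlled pool with stock at two sites can always be financed in a stable way, however expensive transport between the sites is. With three or more sites this guarantee is lost, and Corollary 1 and Theorem 3 bound the support that a third party has to give.

Some questions remain. The situations of Section 5 have widely separated demand rates, so they do not indicate how often the core is empty in practice. When capacities of one or two are allowed, we only know that the best subsidy constant lies between $1/e$ and $e^{-1/2}$. Finally, we do not know whether the running time in Theorem 1 can be made polynomial in the logarithm of the capacities.

## References

- Aminian, M. R., Niazadeh, R., and Nuti, P. (2026). Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.
- Anupindi, R., Bassok, Y., and Zemel, E. (2001). A general framework for the study of decentralized distribution systems. *Manufacturing & Service Operations Management* 3.
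- Aouad, A., and Saritaç, Ö. (2022). Dynamic stochastic matching under limited time. *Operations Research* 70.
- Chen, X., and Zhang, J. (2009). A stochastic programming duality approach to inventory centralization games. *Operations Research* 57.
- Goemans, M. X., and Skutella, M. (2004). Cooperative facility location games. *Journal of Algorithms* 50.
- Guha, S., and Khuller, S. (1999). Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms* 31.
- Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research* 10.
- Karsten, F., Slikker, M., and van Houtum, G.-J. (2012). Inventory pooling games for expensive, low-demand spare parts. *Naval Research Logistics* 59.
- Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.
- Kessel, K., Saberi, A., Shameli, A., and Wajc, D. (2022). The stationary prophet inequality problem. *ACM Conference on Economics and Computation*. arXiv:2107.10516.
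- Owen, G. (1975). On the core of linear production games. *Mathematical Programming* 9.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Schlicher, L., Slikker, M., and van Jaarsveld, W. (2018). Stable spare parts pooling for military weapon systems. arXiv:1811.08145.
- Schlicher, L., Slikker, M., van Jaarsveld, W., and van Houtum, G.-J. (2020). Core nonemptiness of stratified pooling games: A structured Markov decision process approach. *Mathematics of Operations Research* 45.
- Shapley, L. S., and Shubik, M. (1966). Quasi-cores in a monetary economy with nonconvex preferences. *Econometrica* 34.
- Slikker, M., Fransoo, J., and Wouters, M. (2005). Cooperation between multiple news-vendors with transshipments. *European Journal of Operational Research* 167.
- Toriello, A., and Uhan, N. A. (2017). Dynamic linear programming games with risk-averse players. *Mathematical Programming* 163.
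- van Wijk, A. C. C., Adan, I. J. B. F., and van Houtum, G.-J. (2019). Optimal lateral transshipment policies for a two location inventory problem with multiple demand classes. *European Journal of Operational Research* 272.
- Zhao, H., Ryan, J. K., and Deshpande, V. (2008). Optimal dynamic production and inventory transshipment policies for a two-location make-to-stock system. *Operations Research* 56.

## Appendix

### Proof of Lemma 1

Formula (2) defines a polyhedral convex function $G$ on the Minkowski sum $B-\Delta_\alpha\supseteq B$. For $q\in\mathbb R^m$,
$$G(y)-q\cdot y=\min\big\{[f(y')-q\cdot y']+[\ell_\alpha(u)+q\cdot u]:\ y'\in B,\ u\in\Delta_\alpha,\ y'-u=y\big\}.$$
Therefore the minimizers of $G(y)-q\cdot y$ form the set $X_1-X_2$, where
$$X_1=\operatorname*{argmin}_{y'\in B}\,[f(y')-q\cdot y'],\qquad X_2=\operatorname*{argmin}_{u\in\Delta_\alpha}\,[\ell_\alpha(u)+q\cdot u].$$

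Let $m=2$. Call a polytope *regular* if its vertices are integral and each of its edges is parallel to $\delta_1$, $\delta_2$ or $\delta_1-\delta_2$. The set $X_1$ is a convex union of faces of cells, and $X_2$ is a face of $\Delta_\alpha$. Both are therefore regular. Each vertex of a Minkowski sum is a sum of vertices, and each edge is parallel to an edge of a summand. So $X_1-X_2$ is regular too.

It follows that every maximal domain of linearity of $G$ is a regular polygon. Its sides lie on the lines of Definition 3, so it contains each cell whose interior it meets. Hence $G$ is affine on each cell. For $m=1$, the same argument shows that the domains of linearity have integer endpoints.

Now let $y\in Y$. For each $a$, the constraint $0\le y_a+u_a\le K_a$ either holds on all of $\Delta_\alpha$ or forces $u_a=0$. The feasible moves thus form a face of $\Delta_\alpha$, and the translate of this face by $y$ is a face of a cell. The objective in (2) is affine on it, so a vertex is optimal. $\square$

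### Proof of Lemma 2

Put $\mathcal Tf=(H+\sum_\alpha r_\alpha G_\alpha f)/\gamma$. By Lemma 1, $\mathcal T$ maps $\mathcal F$ into itself and acts on $Y$ as the Bellman operator of the uniformized reduced MDP. It is monotone, concave and continuous, and it commutes with the addition of constants.

Let $\pi$ be an optimal stationary distribution of the reduced MDP, and choose $y^*$ with $\pi(y^*)>0$. For $g'\ge0$, define
$$W(g')=\{w\in\mathcal F:\ w(y^*)=0,\ \mathcal Tw\ge w+g'/\gamma\text{ on }Y\}.$$

*The set $W(0)$ is compact.* Let $w\in W(0)$, and let $y$ and $y'=y\pm\delta_a$ lie in $Y$. Some event $\alpha$ with $r_\alpha>0$ allows the move from $y$ to $y'$. Bound $\mathcal Tw(y)$ from above by using this move for $\alpha$ and the move $0$ for all other events. This gives
$$r_\alpha\,(w(y)-w(y'))\le\max H+\gamma\max_{\alpha',u}\ell_{\alpha'}(u).$$
Since $w(y^*)=0$, the closed set $W(0)$ is bounded.

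*The set $W(g)$ is non-empty.* Let $V_n=\mathcal T^n0\ge0$ and $w_n=\frac1n\sum_{l<n}V_l\in\mathcal F$. Concavity gives $\mathcal Tw_n\ge w_n+V_n/n$. Hence $w_n-w_n(y^*)\in W(0)$. Since $\gamma V_n/n\to g$ on $Y$, every limit point of this sequence lies in $W(g)$.

*A solution of (3).* Let $w$ maximize $\sum_{y\in Y}w(y)$ over $W(g)$, and put $w'=\mathcal Tw-g/\gamma$. Then $w'\in\mathcal F$ and $w'\ge w$.

Bounding $\mathcal Tw$ from above by the optimal policy and using (1) gives $\mathbb E_\pi[w'-w]\le0$. So $w'(y^*)=w(y^*)=0$. By monotonicity, $\mathcal Tw'\ge\mathcal Tw=w'+g/\gamma$. Thus $w'\in W(g)$, and maximality forces $w'=w$ on $Y$, hence on $B$. This is (3).

*Computation.* One linear program yields $g$ and $y^*$. Membership in $\mathcal F$ is described by linear inequalities: for each cell, the affine extension of $w$ from that cell is at most $w$ on $Y$. The condition $\mathcal Tw\ge w+g/\gamma$ becomes linear when each $G_\alpha w(y)$ is replaced by a variable bounded above by $\ell_\alpha(u)+w(y+u)$ for all feasible $u\in U_\alpha$. So a second linear program of polynomial size yields $w$. $\square$

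### Proof of Lemma 3

Part 1 follows by taking gradients in (3) on $\Gamma$.

Write $q=q_{\omega\alpha}$, $\bar u=u_\alpha(y)$ and $\bar y=y+\bar u$. Formula (2) defines $G_\alpha w$ as a convex function on $B-\Delta_\alpha$. It has gradient $q$ on the full-dimensional cell $\Gamma\ni y$, so $q$ is a subgradient at $y$. For all $y'\in B$ and $u\in\Delta_\alpha$, we obtain
$$\ell_\alpha(u)+w(y')\ \ge\ G_\alpha w(y'-u)\ \ge\ \ell_\alpha(\bar u)+w(\bar y)+q\cdot(y'-\bar y)-q\cdot(u-\bar u).$$
Taking $y'=\bar y$ proves part 2.

Taking $u=\bar u$ shows that $q$ is a subgradient at $\bar y$ of $w$, extended by $+\infty$ outside $B$. Near $\bar y$ in $B$, the function $w$ is the maximum of the affine functions that it induces on the cells containing $\bar y$. Its subdifferential at $\bar y$ is therefore the convex hull of their gradients plus the normal cone of $B$ at $\bar y$. This proves part 3.

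Finally, $\eta_\omega$ is a subgradient of $H$ at $y$. For $z\in\prod_j[0,C_j]$, it follows that
$$\sum_jh_jz_j-\eta_\omega\cdot v(z)\ \ge\ H(v(z))-\eta_\omega\cdot v(z)\ \ge\ H(y)-\eta_\omega\cdot y,$$
with equality for $z=z(y)$. This proves part 4. $\square$

### Proof of Lemma 4

Let coalition $S$ use a deterministic stationary policy. In state $z$, write $v=v(z)$, and let $u'_\alpha$ be the change in $v$ at event $\alpha$. Put $u'_\alpha=0$ for $\alpha\notin E_S$. The cost rate is
$$k(z)=\sum_{j\in S}h_jz_j+\sum_{\alpha\in E_S}r_\alpha\ell_\alpha(u'_\alpha).$$

Drive the stock of $S$ and the price chain by the same events. Let $\mathcal A$ be the generator of the joint chain, and put $\Phi(z,\omega)=p_\omega\cdot v(z)$. By Lemma 3(3),
$$\mathcal A\Phi(z,\omega)=\sum_{\alpha\in E}r_\alpha\big[(q_{\omega\alpha}-\nu_{\omega\alpha})\cdot(v+u'_\alpha)-p_\omega\cdot v\big].$$
Using Lemma 3(1), we get
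$$\begin{aligned}k(z)+\mathcal A\Phi(z,\omega)={}&\sum_{\alpha\in E_S}r_\alpha\big[\ell_\alpha(u'_\alpha)+q_{\omega\alpha}\cdot u'_\alpha\big]+\sum_{j\in S\cap J}(h_j-\eta_\omega^{a(j)})z_j\\&-\sum_{\alpha\in E}r_\alpha\,\nu_{\omega\alpha}\cdot(v+u'_\alpha).\end{aligned}$$

Each bracket in the first sum is at least its minimum over $U_\alpha$. Each term of the second sum is at least $-C_j(\eta_\omega^{a(j)}-h_j)^+$. Since $v+u'_\alpha$ is a vector of regional totals of $S$, we also have
$$\nu_{\omega\alpha}\cdot(v+u'_\alpha)\le\sum_{j\in S\cap J}C_j(\nu_{\omega\alpha}^{a(j)})^+.$$
These three estimates give
$$k(z)+\mathcal A\Phi(z,\omega)\ge\sum_{i\in S}\varphi_i(\omega). \tag{7}$$

Choose an optimal policy for $S$, with optimal stationary distribution $\pi$. Start the joint chain from $\pi\otimes\rho$. Each component is a Markov chain on its own, so the marginals remain $\pi$ and $\rho$. The time averages of the joint law thus converge to a stationary distribution with these marginals. Taking expectations in (7) and using (1) gives $c^\theta(S)\ge x(S)$.

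Now let $S=N$ use the moves $u_\alpha(y)$ on the states $z(y)$. The pairs $(z(y),(y,\Gamma))$ form a closed set of the joint chain, on which $\rho$ induces a stationary distribution. On this set the three estimates are equalities, by parts 2, 4 and 3 of Lemma 3, respectively. Hence $x(N)$ equals the stationary costs of this policy, which are at least $c^\theta(N)$. $\square$

### Proof of Lemma 5

Coalition $\{1,2,3\}$ can keep no stock and pay $3\kappa$. For the other three proper coalitions, consider policies that accept a repair completion whenever a stock point is empty. With the service rules below, the number $X$ of empty stock points is a birth–death chain with death rate at least $1$.

*Coalition $\{1,2,3,6,7\}$.* Serve DoDs 1, 2 and 3 from their own stock when $X=0$. Serve DoD 6 when $X\le1$ and DoD 7 when $X\le2$. Reject all other demand. Then
$$\mathbb P(X\ge1)=O(\varepsilon),\qquad\mathbb P(X\ge2)=O(\varepsilon^7),\qquad\mathbb P(X=3)=O(\varepsilon^{19}).$$
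The downtime costs are $\kappa\,O(\varepsilon+\varepsilon^{7-5}+\varepsilon^{19-11})$. The transport costs are $O(\varepsilon^6)=\kappa\,O(\varepsilon)$, and the holding costs are at most $6\kappa$.

*Coalition $\{4,5,i\}$ with $i\in\{6,7\}$.* Serve DoDs 4 and 5 from their own stock when $X=0$, and DoD $i$ when $X\le1$. Then $\mathbb P(X\ge1)=O(\varepsilon^3)$ and $\mathbb P(X=2)=O(\varepsilon^3\lambda_i)$. Since $\lambda_i^2d_i=\kappa\varepsilon$, the downtime costs are $\kappa\,O(\varepsilon+\varepsilon^4)$. The transport costs are $\kappa\,O(\varepsilon)$, and there are no holding costs.

*The grand coalition.* Assume that $\varepsilon^{0.2}\le1/14$. Assume also that $c(N)\le5\kappa$, since otherwise there is nothing to prove. Fix an optimal deterministic policy and an optimal stationary distribution $\pi$. Let $|z|$ denote the total stock.

The total event rate is at most $14$. So if a demand of DoD $i$ takes state $z$ to state $z'$, stationarity gives
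$$\pi(z')\ge\lambda_i\pi(z)/14\ge\varepsilon^{0.2}\lambda_i\pi(z). \tag{8}$$
We draw three conclusions.

(a) Suppose $\pi(z)\ge\varepsilon^{10.8}$. Rejecting DoD 7 in $z$ would contribute at least $\kappa\varepsilon^{-0.2}>5\kappa$ to the costs. So $|z|\ge1$.

(b) Suppose $\pi(z)\ge\varepsilon^{4.6}$. Rejecting DoD 6 would contribute at least $\kappa\varepsilon^{-0.4}$, so DoD 6 is served. By (8), conclusion (a) applies to the next state. So $|z|\ge2$.

(c) Suppose $\pi(z)\ge\varepsilon^{1.4}$. A demand of DoD 4 or 5 that is not served from its own site costs at least $\tau_0$, which would contribute at least $\kappa\varepsilon^{-0.6}$. So both are served from their own sites. By (8), conclusion (b) applies to the next state. Hence sites 1 and 2 both have stock, and $|z|\ge3$.

Now let $\pi(z)\ge\varepsilon^{0.2}$. By (8), conclusion (c) applies to $z$ and to its successors under a demand of DoD 1, 2 or 3. Let $n$ be the number of these three DoDs that are served from their own site in $z$.

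Each of these $n$ sites holds a part beyond those that must remain at sites 1 and 2. So $n\le|z|-2$. Moreover, $n=0$ if $|z|=3$. Each of the other $3-n$ DoDs incurs costs at rate at least $\varepsilon\min\{\tau_0\varepsilon^4,\tau_0\}=\kappa$. At most two parts are stored for free. The cost rate in $z$ is therefore at least
$$\kappa\,[\,2(|z|-2)+3-n\,]\ge5\kappa.$$
There are $32$ states, so $c(N)\ge5\kappa(1-32\varepsilon^{0.2})$. $\square$

### Proof of Lemma 6

Take an optimal policy of $S$ in steady state. Let $o_j=\mathbb P(z_j\ge1)$, and let $s_{ij}$ be the probability that a demand of $i$ is served from $j$. Set all variables that involve a DoD outside $S$ to zero.

Parts leave the stock at the same rate as they enter it, and this rate is at most $\mu(S)$. The other constraints in (4) hold by definition. Since $\mathbb E[z_j]\ge o_j$ and $d_i-t_{ji}\le b_{ij}$, we obtain $c^\theta(S)\ge L(S)$.

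We now use the argument of Owen (1975). The constant term of the objective and all right-hand sides are linear in $\mathbf 1_S$. So the dual feasible region does not depend on $S$, and the objective value of a fixed dual solution has the form $x(S)$ for some $x\in\mathbb R^N$. Take a dual solution that is optimal for $N$. Weak duality gives $x(S)\le L(S)\le c^\theta(S)$, and strong duality gives $x(N)=L(N)$. $\square$

### Proof of Lemma 7

If $R=0$, let $\pi(0)=1$ and $a_i\equiv0$. Assume from now on that $R>0$. For the last statement of the lemma, take $\pi(1)=o/(1+o)$ and $a_i(1)=s_i/o$.

For the main statement, put $q_i=1-e^{-s_i}$ and
$$F(\xi)=\frac1R\sum_i\lambda_i(q_i-\xi)^+\qquad(\xi\ge0).$$
This function is continuous and non-increasing. We define the tail probabilities of $\pi$ by
$$T_0=1,\qquad T_1=1-e^{-o},\qquad T_{k+1}=\min\{\xi\ge0:F(\xi)\le1-T_k\}\quad(k\ge1).$$
Since $F(T_1)=0$, induction shows that this sequence is well defined and non-increasing. By continuity,
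$$F(T_k)=1-T_{k-1}\quad\text{whenever }k\ge1\text{ and }T_k>0. \tag{9}$$

*The mean is at most $o$.* Let $X$ be Poisson with mean $o$, and put $Q_k=\mathbb P(X\ge k)$. Then
$$q_i=\mathbb E\big[1-(1-s_i/o)^X\big]\le Q_{k+1}+\frac{s_i}{o}\,\mathbb E\big[X\mathbf 1_{\{X\le k\}}\big]=Q_{k+1}+s_i(1-Q_k).$$
Hence $F(Q_{k+1})\le1-Q_k$. As $T_1=Q_1$, induction gives $T_k\le Q_k$ for all $k$. So $\sum_{k\ge1}T_k\le o$.

*Three parts suffice.* Put
$$\beta=1-F(0)=\frac1R\sum_i\lambda_i(s_i-q_i)>0.$$
We have $s_i=-\ln(1-q_i)\ge q_i+q_i^2/2$ and $(q_i-\beta)^+\le q_i^2/(4\beta)$. Therefore
$$F(\beta)\le\frac1{4\beta R}\sum_i2\lambda_i(s_i-q_i)=\frac12.$$
Since $T_2\le Q_2\le1-2/e<1/2$, it follows that $T_3\le\beta$. Then $F(0)=1-\beta\le1-T_3$, so $T_4=0$.

*The service probabilities.* Put $\pi(k)=T_k-T_{k+1}$, and define $a_i(k)$ by
$$\pi(k)a_i(k)=(q_i-T_{k+1})^+-(q_i-T_k)^+,$$
with $a_i(k)=0$ if $\pi(k)=0$. The right-hand side lies in $[0,\pi(k)]$. It vanishes for $k=0$ because $q_i\le T_1$. Its sum over $k$ is $q_i$, which proves (6).

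The left-hand side of (5) equals $R\,[F(T_{k+1})-F(T_k)]$. If $T_k=0$, this is zero. Otherwise, by (9), it is at most $R\,[(1-T_k)-(1-T_{k-1})]=R\,\pi(k-1)$. $\square$

### Proof of Lemma 8

Take an optimal solution $(s,o)$ for $L(N)$. We may assume that $s_{ij}=0$ whenever $b_{ij}=0$. First suppose that $C_j\ge3$ for all $j\in J$.

Apply Lemma 7 to each stock point $j$, with $R_j=\sum_i\lambda_is_{ij}$. This gives $\pi_j$ and $a_{ij}$, which we extend by zero to larger stock levels. Put $\Pi(z)=\prod_j\pi_j(z_j)$.

*Demand.* At a demand of $i$ in state $z$, each stock point $j$ makes an offer with probability $a_{ij}(z_j)$, independently of the others. The demand is served from an offering stock point with largest $b_{ij}$. It is rejected if there is no offer. Let $A_{ij}(z)\le a_{ij}(z_j)$ be the probability that it is served from $j$.

*Repairs.* If $\Pi(z)>0$ and $z_j<C_j$, put
$$\beta_j(z)=\frac{\pi_j(z_j+1)}{\pi_j(z_j)}\sum_i\lambda_iA_{ij}(z+\delta_j).$$
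Otherwise put $\beta_j(z)=0$. By (5), we have $\beta_j(z)\le R_j$. By (4), we have $\sum_jR_j\le\mu(N)$. We can therefore send each repair completion to $j$ with probability $\beta_j(z)/\mu(N)$, and decline it with the remaining probability.

*Stationary distribution.* For $z_j<C_j$, the detailed balance equation
$$\Pi(z)\beta_j(z)=\Pi(z+\delta_j)\sum_i\lambda_iA_{ij}(z+\delta_j)$$
holds by construction if $\Pi(z)>0$. By (5), its right-hand side is at most $R_j\Pi(z)$, so it also holds if $\Pi(z)=0$. Hence $\Pi$ is stationary, and the holding costs are at most $\sum_jh_jo_j$.

*Downtime and transport costs.* Fix $i$. Under $\Pi$, the offers to $i$ are independent, and by (6) stock point $j$ offers with probability $1-e^{-s_{ij}}$. In particular, only stock points with $b_{ij}=d_i-t_{ji}>0$ make offers.

Number the stock points such that $b_{i1}\ge\dots\ge b_{i|J|}$, and put $b_{i,|J|+1}=0$. Let $\xi_l=\sum_{j\le l}s_{ij}\in[0,1]$. Relative to rejection, the expected saving per demand of $i$ is
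$$\sum_l(b_{il}-b_{i,l+1})(1-e^{-\xi_l}).$$
In the linear program, the saving is $\sum_l(b_{il}-b_{i,l+1})\,\xi_l$. On $[0,1]$ we have $\xi-1+e^{-\xi}\le1/e$, so the difference is at most $b_{i1}/e$. Multiplying by $\lambda_i$ and summing gives $c^\theta(N)\le L(N)+D(\theta)/e$.

For arbitrary capacities, use the last statement of Lemma 7. Stock point $j$ then offers with probability $s_{ij}/(1+o_j)\ge1-e^{-s_{ij}/2}$. The same argument applies, with $\xi-1+e^{-\xi/2}\le e^{-1/2}$ on $[0,1]$. $\square$

### Proof of Lemma 9

Let $k\ge4$ and $n=k^2$. All DoDs have repair rate $1$, and there are two types.

- There are $n$ *depots*. Each has capacity $\bar C$, holding costs $2/(ek)$, demand rate $1$ and downtime costs $0$.
- For every set $A$ of $k$ depots there is one *user*. It has capacity $0$, demand rate $1/\binom nk$ and downtime costs $3$.

Each DoD has its own site. Join user $A$ to each depot in $A$ by an edge of length $1$, and let $\tau$ be the shortest-path metric. Then $t_{jA}=1$ for $j\in A$, and $t_{jA}\ge3$ otherwise. Hence $D(\theta)=2$.

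Let $S_j$ consist of depot $j$ and all users $A\ni j$. These users have total demand rate $1/k$. The coalition can keep one part for them, which is then missing with probability at most $1/k$. So
$$c^\theta(S_j)\le\frac2{ek}+\frac1k\Big(1+\frac2k\Big),\qquad c^\theta(\{j\})=0.$$
Every stable $x$ therefore satisfies
$$x(N)=\sum_{j=1}^n\Big[\frac1k\,x(S_j)+\Big(1-\frac1k\Big)x_j\Big]\le1+\frac2e+\frac2k.$$

Consider a state of the grand coalition in which $\xi k$ depots have stock. Under any action, the cost rate is at least
$$\frac{2\xi}e+1+2\binom{n-\xi k}{k}\Big/\binom nk.$$
For $\xi\ge2$, this is at least $1+4/e$. For $\xi\le2$, the ratio of binomial coefficients is at least $(1-\xi/(k-1))^k$, which tends to $e^{-\xi}$ uniformly as $k\to\infty$. Since $\xi/e+e^{-\xi}\ge2/e$, we conclude that $c^\theta(N)\ge1+4/e-o(1)$. Thus $\sigma(\theta)\ge2/e-o(1)$.

Finally, subtract $1$ from the downtime costs and from all transport costs $t_{jA}$ of each user $A$. This changes $c^\theta$ by an additive game, so $\sigma(\theta)$ is unchanged. Afterwards, $\sum_i\lambda_id_i=D(\theta)=2$. $\square$
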